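# Cooperative Cuts without Terminals: Matching Bounds for Approximation Factors below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Cooperative cut* problem of Jegelka and Bilmes, the edges of a cut are priced jointly by a submodular function. We determine, up to logarithmic factors in the exponent, how much work a $(1+\epsilon)$-approximation of the global minimum cut requires. The graph is undirected, and the cost is normalized, monotone and given by a value oracle. For $n$ nodes, $m$ edges and $0<\epsilon\le1$, let
$$B=\min\big\{(n/\epsilon)^{1/2},\ (m/\epsilon)^{1/3},\ m^{1/2}\big\}.$$
We give a deterministic algorithm with running time $n^{O(B\log(n/\epsilon))}$. Conversely, if $1+\epsilon$ is bounded away from 2, every randomized algorithm needs $\exp(\Omega(B/\log B))$ queries in the worst case. Thus every fixed factor strictly between 1 and 2 has complexity $2^{\tilde\Theta(m^{1/3})}$, whereas every constant factor for the $(s,t)$ version needs $2^{\Omega(m)}$ queries.

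For exact minimization of polynomially bounded integer costs, we obtain matching bounds on each individual connected graph: up to factors polylogarithmic in $n$, the exponent is the order of its largest clique minor. The algorithm is a polynomial-time approximation scheme on every proper minor-closed class, and it extends to $k$-cuts for fixed $k$. We also show that exact minimization is NP hard for the rank function of an explicit ternary matrix.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph. For $X\subseteq V$, let $\delta X$ be the set of edges with exactly one end in $X$. We call $\delta X$ a *cut* if $\emptyset\ne X\ne V$. Throughout, a *cost function* is a function $f:2^E\to\mathbb R$ that is normalized ($f(\emptyset)=0$), monotone ($f(P)\le f(Q)$ for $P\subseteq Q$) and submodular:
$$f(P)+f(Q)\ge f(P\cup Q)+f(P\cap Q).$$
Sums of nonnegative weights, numbers of distinct labels, matroid ranks and entropies are all examples.

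Jegelka and Bilmes [9] introduced the first problem below and listed the second among its extensions.

**Problem 1 (CoopCut).** *Find a cut $\delta X$ of smallest cost $f(\delta X)$.*

**Problem 2 (Cooperative $k$-cut).** *Partition $V$ into $k$ nonempty parts so that the set of edges between different parts has smallest cost.*

Their main hardness result concerns a different version, in which the cut must separate two given terminals $s$ and $t$. There, polynomially many queries cannot give a factor of $o(\sqrt{n/\log n})$ [10]. The ladder graph of [9], taken with paths of constant length, also shows that every constant factor needs $2^{\Omega(m)}$ queries.

For Problem 1 itself, the lower-bound entries in [9, Table 2] are question marks, and the NP hardness proof uses a non-monotone cost. The guarantees given there, such as $n/2$ and $O(\sqrt m\log n)$, are those of the $(s,t)$ version. The authors suggest that the version without terminals might be the easier one. We show that it is, and we measure by how much for all factors bounded away from two.

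### 1.1 Contributions

Our main result is a pair of bounds governed by the same quantity,
$$B=B(n,m,\epsilon)=\min\big\{(n/\epsilon)^{1/2},\ (m/\epsilon)^{1/3},\ m^{1/2}\big\}.$$
Theorem 3 gives a deterministic $(1+\epsilon)$-approximation in time $n^{O(B\log(n/\epsilon))}$. Theorem 2 shows that $\exp(\Omega(B/(1+\epsilon\log B)))$ queries are necessary when $\epsilon$ is bounded away from 1. For $\epsilon\ge n^{-O(1)}$, the exponents differ by a polylogarithmic factor. The dependence on all three parameters is therefore determined, including the two points where the minimum changes its form.

One algorithm achieves all upper bounds in Table 1. It repeatedly contracts the most expensive bundle of parallel edges, and it searches over a limited number of departures from this rule.

**Table 1:** Bounds for CoopCut with monotone costs. Entries are logarithms of the number of queries (lower bounds) or of the running time (upper bounds). Here $\eta$ is the order of the largest clique minor of $G$.

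| Task | Lower bound | Upper bound |
|---|---|---|
| Fixed factor in $(1,2)$, in terms of $n$ | $\Omega(\sqrt n)$ | $O(\sqrt n\log^2 n)$ |
| Fixed factor in $(1,2)$, in terms of $m$ | $\Omega(m^{1/3}/\log m)$ | $O(m^{1/3}\log^2 m)$ |
| Factor $1+\epsilon$, bounded away from 2 | $\Omega\big(B/(1+\epsilon\log B)\big)$ | $O(B\log n\log(n/\epsilon))$ |
| Exact, polynomially bounded integer costs, any given connected $G$ | $\Omega(\eta)$ | $O(\eta\sqrt{\log\eta}\,\log^2n)$ |

The first two lower bounds hold even for matroid rank functions. In particular, CoopCut has no polynomial-time approximation scheme (PTAS) in the oracle model. It does have one on every proper minor-closed class of graphs (Corollary 1). The first three rows extend to Problem 2 for every fixed $k$. Theorem 1 adds a hardness result that does not rely on an oracle.

### 1.2 Notation and minimality

Graphs are simple and connected, with $n=|V|\ge2$ and $m=|E|$. Parallel edges are always cut together, so they can be treated as one element. The *Hadwiger number* $\eta(G)$ is the largest $t$ such that $K_t$ is a minor of $G$.

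We write $f(Q\mid T)=f(Q\cup T)-f(T)$. Oracle calls and arithmetic on their answers take unit time. The symbol $\tilde\Theta$ hides factors polylogarithmic in $n$.

In [9], both sides of a cut are required to be connected. Every cut contains such a minimal cut, which can be found in polynomial time and, by monotonicity, costs no more. We therefore drop this requirement.

### 1.3 Other related work

Two special cases of CoopCut are known to have approximation schemes.

The first is *hedge connectivity*, where $f$ counts labels. Ghaffari, Karger and Panigrahi [4] gave a randomized PTAS and a quasi-polynomial exact algorithm for it. Jaffke et al. [7] showed that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH). Chandrasekaran, Chekuri and Zhu [2] recently extended these contraction algorithms to minimum quotients of certain polymatroids. Their objective is cardinality, and the polymatroid describes the constraint.

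The second case is that of planar graphs. Fomin et al. [3] find a $(1+\epsilon)$-approximate shortest cycle for any monotone submodular cost in time $n^{O(\log(1/\epsilon))}$. By planar duality, this gives a PTAS for planar CoopCut. Theorem 2 shows that neither scheme extends to the general problem, and Corollary 1 extends the planar one to all proper minor-closed classes.

We borrow several ideas. Our lower bounds compare two nearly indistinguishable functions, as in [5, 16]. For $w=1$, the pair in Section 2.2 has the form used in [9]. What is new is the choice of graphs and hidden cuts, and the addition of a graphic rank term, which gives the dependence on $\epsilon$. In the algorithm, we guess pieces of the optimum so that its remaining cost falls geometrically, as in [3]. These pieces play the role of the fingerprints of Kleitman and Winston [11]. Guessing the sides of a small sample of nodes is the exhaustive sampling of Arora, Karger and Karpinski [1], although we need no density assumption.

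### 1.4 More preliminaries

For every $T$, the function $f(\cdot\mid T)$ is again a cost function, and hence subadditive. If $T\subseteq R$, then $f(Q\mid R)\le f(Q\mid T)$. We also use the following standard facts.

**(F1) Greedy vectors.** Let $g$ be a cost function and $Q_1,\dots,Q_r\subseteq E$. Put $x_i=g(Q_i\mid Q_1\cup\dots\cup Q_{i-1})$. Then $\sum_{i\in I}x_i\le g(\bigcup_{i\in I}Q_i)$ for every index set $I$, with equality for $I=\{1,\dots,r\}$.

**(F2) Minima** [14]. If $g$ and $g'$ are submodular and $g-g'$ is monotone, then $\min\{g,g'\}$ is submodular.

**(F3) Connected subgraphs** [15]. A graph of average degree at least $4t$, for an integer $t\ge1$, has a $(t+1)$-connected subgraph.

**(F4) Clique minors** [12, 17]. A graph with Hadwiger number at most $\eta$, where $\eta\ge2$, has average degree $O(\eta\sqrt{\log\eta})$.

**(F5) Chernoff bounds.** Let $Z$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ and $\Pr[Z\ge2\mu]\le e^{-\mu/3}$. Also $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\mu$.

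**(F6) Forests.** If every subgraph of a graph has a node of degree at most $a$, then its edges can be partitioned into at most $a$ forests.

## 2 Hardness

We first treat explicitly given costs and then turn to the oracle model.

### 2.1 CoopCut is NP hard for matroid rank costs

**Theorem 1 (Hardness for ternary matroids).** *CoopCut is NP hard on complete graphs when each edge is given a vector over $\mathbb F_3$ and $f(Q)$ is the rank of the vectors in $Q$. Under ETH, this case cannot be solved exactly in time $2^{o(\sqrt m)}$.*

*Proof.* We reduce from 2-coloring a 3-uniform hypergraph so that no triple is monochromatic, which is NP hard [13]. Let the hypergraph have $N$ points and at least one triple. Let $V$ consist of its points and its triples, and define
$$Y=\{y\in\mathbb F_3^V:\ y_a+y_b+y_c+y_C=0\text{ for every triple }C=\{a,b,c\}\}.$$
This space has dimension $N$. To the edge $uv$ of the complete graph on $V$, assign the linear form $y\mapsto y_u+y_v$ on $Y$. Then
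$$f(Q)=N-\dim\{y\in Y:\ y_u+y_v=0\text{ for all }uv\in Q\}.$$

A cut $\delta X$ is a connected spanning bipartite graph. The solutions of its equations in $\mathbb F_3^V$ are therefore the multiples of the vector $\sigma_X$ that equals $1$ on $X$ and $-1$ elsewhere. So $f(\delta X)=N-1$ if $\sigma_X\in Y$, and $f(\delta X)=N$ otherwise.

Three signs sum to zero in $\mathbb F_3$ exactly when they are equal. Hence a signing of the points extends to a $\pm1$ vector in $Y$ exactly when no triple is monochromatic. Such a vector is not constant, so it is $\sigma_X$ for some cut. The minimum cost is thus $N-1$ if and only if the hypergraph is 2-colorable.

The usual reductions from 3-SAT to this coloring problem have linear size. By the sparsification lemma [6], ETH excludes time $2^{o(|V|)}$, and here $|V|=\Theta(\sqrt m)$. □

### 2.2 Lower bounds for CoopCut

**Theorem 2 (Query lower bounds).** *Fix $\zeta\in(0,1)$, and let $0<\epsilon\le1-\zeta$. Consider a randomized algorithm that, for every cost function, returns a $(1+\epsilon)$-approximate minimum cut with probability at least $2/3$.*

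1. *On every connected graph with Hadwiger number $\eta$, it needs $\exp\big(\Omega(\min\{\eta,\sqrt{\eta/\epsilon}\})\big)$ queries in the worst case.*
2. *For all $n$ and $m\le\binom n2$, it needs $\exp\big(\Omega(B/(1+\epsilon\log B))\big)$ queries on some graph with at most $n$ nodes and at most $m$ edges.*

*The constants depend only on $\zeta$, and $\eta$ and $B$ are assumed sufficiently large in terms of $\zeta$. For fixed $\epsilon$, Part 1 on complete graphs and Part 2 hold even for matroid rank functions.*

#### 2.2.1 Hiding a random cut

We hide the cut $\delta X$ of a uniformly random set $X$ of nodes. To detect it, an algorithm will have to name a large edge set in which noticeably fewer than half of the edges are uncut. The first lemma bounds the chance of this. Its proof is Janson's argument for partly dependent variables [8].

**Lemma 1.** *Let $F$ be a union of at most $a$ forests, let $X$ be uniformly random, and let $\rho>0$. Then*
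$$\Pr\big[\,|F\setminus\delta X|\le(\tfrac12-\rho)|F|\,\big]\le\exp(-2\rho^2|F|/a).$$

*Proof.* We may assume that $F$ is the disjoint union of forests $F_1,\dots,F_a$. Within one forest, the edges are cut independently with probability $1/2$. So $Z_i=|F_i|/2-|F_i\setminus\delta X|$ satisfies $\mathbb E e^{tZ_i}\le e^{t^2|F_i|/8}$. By Hölder's inequality,
$$\mathbb E e^{t\sum_iZ_i}\le\prod_i\big(\mathbb E e^{atZ_i}\big)^{1/a}\le e^{at^2|F|/8}.$$
Apply Markov's inequality with $t=4\rho/a$. □

Fix an integer $d\ge1$ and reals $w\in(0,1]$ and $\rho\in(0,1/16]$. Put $\kappa=\frac12-2\rho$. Let $H$ be a graph with two properties:

- **(A)** Every cut of $H$ contains a forest with $d$ edges.
- **(B)** Every set of at most $\lceil d/w\rceil$ edges of $H$ is a union of at most $a$ forests.

Let $r(Q)$ be the size of a largest forest in $Q$, that is, its rank in the graphic matroid. Define
$$
\begin{aligned}
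h(Q)&=(1-w)\,r(Q)+w|Q|,\\
f_0(Q)&=\min\{h(Q),\,d\},\\
f_X(Q)&=\min\{f_0(Q),\ (1-\kappa w)d+w|Q\setminus\delta X|\}.
\end{aligned}
$$
The difference $h(Q)-w|Q\setminus\delta X|=(1-w)r(Q)+w|Q\cap\delta X|$ is monotone. Hence (F2), followed by truncation at $d$, shows that $f_X$ is a cost function. So is $f_0$.

Since $r(Q)\le h(Q)\le|Q|$, property (A) gives $f_0=d$ on every cut. In contrast,
$$f_X(\delta X)\le(1-\kappa w)d.\tag{1}$$

**Lemma 2.** *Let $M=\min\{d,\ d/(wa)\}$, and let $X$ be uniformly random. An algorithm that makes at most $q$ queries to $f_X$ outputs a cut of cost less than $d$ with probability at most $(q+1)e^{-\rho^3M}$.*

*Proof.* Fix an edge set $Q$ and put $t=f_0(Q)$. The event $f_X(Q)\ne t$ means that
$$|Q\setminus\delta X|<\kappa d-(d-t)/w.$$
This is impossible unless $t>d/2$, which we now assume. Since $1/w\ge\kappa$, the event implies
$$|Q\setminus\delta X|<\kappa t.\tag{2}$$

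Suppose first that $r(Q)\ge(1-2\rho)t$. Let $F$ be a largest forest in $Q$. Then $|F|\ge d/4$, and
$$(\tfrac12-\rho)|F|\ge(\tfrac12-\rho)(1-2\rho)t\ge\kappa t.$$
By Lemma 1 for a single forest, (2) has probability at most $\exp(-\rho^2d/2)$.

Now suppose that $r(Q)<(1-2\rho)t$. From $h(Q)\ge t$ we get both $|Q|\ge t$ and $w|Q|\ge2\rho t$. Choose $F\subseteq Q$ with
$$|F|=\lceil\max\{t,\ 2\rho t/w\}\rceil\le\lceil d/w\rceil.$$
Then $\kappa t\le(\frac12-\rho)|F|$ and $|F|\ge\rho d/w$. By (B) and Lemma 1, (2) has probability at most $\exp(-2\rho^3d/(wa))$.

In both cases, $\Pr[f_X(Q)\ne f_0(Q)]\le e^{-\rho^3M}$.

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output are at most $q+1$ sets that do not depend on $X$. If $f_X$ agrees with $f_0$ on all of them, the run on $f_X$ is identical and its output costs $d$. A union bound, averaged over the random bits, completes the proof. □

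#### 2.2.2 Two families of graphs

The complete graph $K_{d+1}$ has property (A), because each of its cuts is connected and spanning. A simple graph of minimum degree $j$ has at least $j^2/2$ edges. So (F6) gives property (B) with $a=2\sqrt{d/w}$, and
$$M\ge\min\{d,\ \tfrac12\sqrt{d/w}\}\qquad\text{for }H=K_{d+1}.\tag{3}$$

For a bound in terms of edges, sparser graphs are better.

**Lemma 3.** *If $wd\ge1$, there is a graph with at most $41wd^2$ nodes and at most $820wd^3$ edges that satisfies (A), and satisfies (B) with $a=4/w+6\log_2(41d^2)$.*

*Proof.* Take $N=\lceil40wd^2\rceil\le41wd^2$ nodes. Include each edge independently with probability $p=20d/N\le1/(2wd)$. The expected number of edges is $10d(N-1)$. By (F5), the actual number lies between $4dN$ and $20dN$ with probability greater than $3/4$.

A set of $v\le d$ nodes spans at most $v/(4w)$ edges in expectation. By (F5), it spans more than $v(2/w+3\log_2N)$ edges with probability at most $N^{-3v}$. Summing over all such sets gives at most $\sum_{v\ge1}N^{-2v}<1/4$. Fix a graph that has the stated number of edges and no such set.

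Consider any set of at most $\lceil d/w\rceil\le2d/w$ edges. Each of its subgraphs on $v$ nodes has at most $v(2/w+3\log_2N)$ edges. For $v\le d$ this was just arranged, and for $v>d$ it follows from the total size. Each subgraph therefore has a node of degree at most $4/w+6\log_2N$, and (F6) gives (B).

The average degree is at least $8d$. By (F3) there is a $(2d+1)$-connected subgraph $H$, which inherits (B). Let $S$ be the smaller side of a cut of $H$. The neighbors of $S$ outside $S$ either make up the whole larger side or form a separator. In both cases there are at least $d$ of them. Choosing one cut edge at each gives a forest, which proves (A). □

#### 2.2.3 Proof of Theorem 2

Choose $\rho\in[\zeta/32,\zeta/16]$ and $w=\min\{1,3\epsilon\}$. Then $\kappa\ge\frac12-\frac\zeta8\ge\frac38$. We claim that
$$\frac1{1-\kappa w}>1+\epsilon.$$
If $w=3\epsilon$, this holds because $\kappa w>\epsilon$. If $w=1$, the left side is at least $2/(1+\zeta/4)>2-\zeta$.

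With probability at least $1/2$, the random set $X$ is neither empty nor the whole node set. In that case, by (1), every $(1+\epsilon)$-approximate cut costs less than $d$. Lemma 2 now gives
$$q+1\ge\tfrac13e^{\rho^3M}.\tag{4}$$

*Part 1.* Put $d=\eta-1$. Since $G$ is connected, $V$ can be partitioned into $\eta$ connected sets that are pairwise adjacent. Let $E_1$ be the union of spanning trees of these sets. Let $E_2$ contain one edge for each pair of sets, and identify $E_2$ with the edges of $K_\eta$. Use the cost
$$Q\mapsto f_X(Q\cap E_2)+d\,|Q\cap E_1|.\tag{5}$$
Cuts that split one of the sets cost at least $d$. The other cuts are exactly the cuts of $K_\eta$, with their $f_X$-costs. A query to (5) takes one query to $f_X$. Thus (3) and (4) give the claim.

*Part 2.* Put $d=\lfloor B/20\rfloor$. If $wd<1$, use $K_{d+1}$. It is small enough because $B\le\sqrt m\le n$, and (3) gives $M\ge d/2$.

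Otherwise use the graph of Lemma 3. It is small enough because
$$41wd^2\le\tfrac{123}{400}\,\epsilon B^2\le n,\qquad 820wd^3\le\tfrac{2460}{8000}\,\epsilon B^3\le m.$$
For this graph,
$$M=\frac{d}{4+6w\log_2(41d^2)}=\Omega\Big(\frac B{1+\epsilon\log B}\Big).$$

*Matroids.* For fixed $\epsilon$ we may assume $\epsilon\ge1/3$, decreasing $\zeta$ if necessary. Increasing $\epsilon$ only makes the task easier, and it changes the stated exponents by constant factors. Then $w=1$. For large $d$, choose $\rho$ in its interval so that $\kappa d$ is an integer. Now $f_X$ is integer-valued and at most 1 on single edges, so it is a matroid rank function. □

The bounds in terms of $n$ and $m$ carry over to Problem 2 for fixed $k$. Attach $k-2$ leaves to the hard graph by edges of zero cost. Every partition into $k$ parts must split the original graph, and every cut of the original graph extends to such a partition at the same cost.

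## 3 Approximation Algorithm

We now match the lower bounds. We treat Problem 2 directly, since CoopCut is its case $k=2$. All constants in this section may depend on $k$.

**Theorem 3 (Approximation scheme).** *Fix $k\ge2$. For every cost function and every $0<\epsilon\le1$, a $(1+\epsilon)$-approximate cooperative $k$-cut can be found deterministically in time*
$$n^{O(B\log(n/\epsilon))}.$$
*Given a number $\Delta$ such that every minor of $G$ has average degree at most $\Delta$, it can also be found in time $n^{O(\Delta\log(2/\epsilon))}$.*

### 3.1 Techniques

Let $R$ be the optimal cut. We maintain a set $T$ of edges guessed to lie in $R$. An edge of large marginal cost relative to $T$ is useful in either case. If it is outside $R$, we can contract it. If it is inside $R$, adding it to $T$ uses up a noticeable share of the optimal cost, which can happen only a few times.

The difficulty is that all marginal costs may become small. We could then merge a sample of nodes on the same side, so that their edges form larger bundles. But later additions to $T$ might make those bundles cheap again.

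We resolve this by analyzing the sample with the unknown function $f(\cdot\mid R)$. If the boundary of a node is cheap relative to $R$, it is already a near-optimal cut. This is where the absence of terminals matters. Otherwise, every node has edges on its own side that are expensive even relative to all of $R$. A small sample captures enough of this cost for all nodes at once, and no later addition of edges of $R$ to $T$ can remove it.

### 3.2 Algorithm: contraction with few interventions

A *state* consists of a set $T\subseteq E$ and a partition of $V$ into at least $k$ *groups*. A *bundle* is the set of all edges between two adjacent groups. Its *weight* is its marginal cost relative to $T$. Ties for the heaviest bundle are broken by a fixed rule. There are three moves:

- **Contract:** merge the two groups joined by the heaviest bundle.
- **Buy:** add the heaviest bundle to $T$.
- **Link:** merge any two groups.

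Buy and Link moves are called *interventions*. A *candidate* of a state is a partition of $V$ that consists of $k-1$ groups and the union of the remaining groups.

**Algorithm 1:** Contraction with at most $D$ interventions

```
Input: graph G, cost function f, number of parts k, budget D
Start from the state with singleton groups and T empty;
for each sequence of moves with at most D interventions do
    evaluate all candidates of the resulting state;
end
return the cheapest candidate found;
```

We may assume $D\le n$, because $n$ links suffice to reach any partition. A sequence then has at most $2n$ moves. It is determined by its length and by the positions and choices of its interventions. The running time is therefore $n^{O(D+k)}$. It remains to show that a small budget suffices.

### 3.3 Following an optimal solution

Fix an optimal partition. Let $R$ be its set of crossing edges, and let $\lambda=f(R)$. A state is *faithful* if $T\subseteq R$ and every group lies inside one optimal part. It is *final* if it has a candidate of cost at most $(1+\epsilon)\lambda$. For a faithful state, put
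$$\Lambda=(1+\epsilon)\lambda-f(T),\qquad\text{so that}\quad\epsilon\lambda\le\Lambda\le2\lambda.$$

**Lemma 4.** *A faithful state that is not final has more than $k$ groups. Moreover:*

1. *At most $k-2$ groups $A$ satisfy $f(\delta A\mid T)\le\Lambda/k$.*
2. *At most $k-2$ groups $A$ satisfy $f(\delta A\mid R)\le\epsilon\lambda/k$.*

*Proof.* If there are exactly $k$ groups, they are the optimal parts, and the state is final.

The candidate given by groups $A_1,\dots,A_{k-1}$ has crossing edges $C=\bigcup_i\delta A_i$. For every $S\subseteq E$,
$$f(C)\le f(S)+\sum_i f(\delta A_i\mid S).$$
If the first statement failed, taking $S=T$ would give a candidate of cost at most $f(T)+\Lambda=(1+\epsilon)\lambda$. If the second failed, taking $S=R$ would do the same. □

Fix a parameter $b\ge1$. From a faithful state, the *guided run* proceeds as follows until the state is final. If the heaviest bundle has weight less than $\Lambda/b$, the run *stalls*. Otherwise it contracts that bundle if the bundle lies inside an optimal part, and buys it if it lies in $R$. Both moves preserve faithfulness, and $\Lambda$ never increases.

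**Lemma 5.** *The guided run makes at most $b\ln(2/\epsilon)$ Buy moves in total, even if faithful Link moves are inserted between its steps.*

*Proof.* Let $\lambda>0$. Each purchase multiplies $\Lambda$ by at most $1-1/b$, and other moves leave it unchanged. After $j$ purchases, $\epsilon\lambda\le\Lambda\le2\lambda e^{-j/b}$.

If $\lambda=0$, Lemma 4 shows that a non-final state has a bundle of positive weight. Such a bundle cannot lie in $R$, so nothing is bought. □

**Lemma 6.** *Suppose the guided run stalls with $s$ groups. Then all but at most $k-2$ groups are adjacent to more than $b/k$ other groups. In particular, $s\le k+2km/b$.*

*Proof.* Every bundle has weight less than $\Lambda/b$. By subadditivity, a group with at most $b/k$ neighbors has $f(\delta A\mid T)\le\Lambda/k$. Lemma 4 allows at most $k-2$ such groups. There are at most $m$ bundles, so counting their ends gives $(s-k)b/k\le2m$. □

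### 3.4 A single sample prevents all further stalls

The next lemma is the central step.

**Lemma 7.** *Suppose the guided run stalls with $s$ groups. Then there are*
$$O\Big(1+\frac{s\log n}{\epsilon b}\Big)$$
*faithful Link moves after which the guided run reaches a final state without stalling again.*

*Proof.* Let $W=\Lambda/b>0$ be the threshold at the stall, and let $g=f(\cdot\mid R)$. Call the groups at the stall *old*. Call an old group $A$ *regular* if $g(\delta A)>\epsilon\lambda/k$. By Lemma 4, at most $k-2$ old groups are not regular.

*Weights relative to $R$.* For a regular group $A$, apply (F1) to $g$ and the bundles at $A$. This gives numbers $x(A,A')\ge0$, indexed by the adjacent old groups $A'$, with three properties.

- Each $x(A,A')$ is less than $W$. It is at most the $g$-value of its bundle, which is at most the weight of that bundle because $T\subseteq R$.
- If $A'$ lies in a different optimal part, then $x(A,A')=0$, because the bundle is contained in $R$.
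- Since $\Lambda\le2\lambda$,
$$\sum_{A'}x(A,A')=g(\delta A)>\frac{\epsilon\lambda}k\ge\frac{\epsilon bW}{2k}.$$

*Choosing the sample.* Put $p=16k\ln(4n)/(\epsilon b)$. If $p\ge1$, link all old groups within each optimal part. This takes at most $s\le ps$ links and gives a final state.

Otherwise, let $U$ contain each old group independently with probability $p$. For regular $A$, the sum $\sum_{A'\in U}x(A,A')/W$ has independent terms in $[0,1]$ and mean at least $8\ln(4n)$. By (F5), it is less than 1 with probability at most $1/(4n)$. By Markov's inequality, $|U|\le2ps$ with probability at least $1/2$. Hence there is a set $U$ with $|U|\le2ps$ and
$$\sum_{A'\in U}x(A,A')\ge W\qquad\text{for every regular }A.\tag{6}$$

Add to $U$ all old groups that are not regular, and one old group from each optimal part. Within each optimal part, link the members of $U$ into a single group, the *hub* of that part. This takes at most $2ps+2k$ faithful links.

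*No further stall.* Consider any later state of the guided run, with purchased set $T'\subseteq R$ and corresponding value $\Lambda'\le\Lambda$. Suppose it is not final. Then it has more than $k$ groups, so some group $C$ contains no hub.

Take an old group $A\subseteq C$. It is not in $U$, so it is regular. Let $Q$ be the set of edges between $A$ and the hub of its optimal part. Only groups in that part contribute to (6), so (F1) gives $g(Q)\ge W$.

All of $Q$ lies in one current bundle, namely the bundle between $C$ and the group containing that hub. The weight of this bundle is at least
$$f(Q\mid T')\ \ge\ f(Q\mid R)\ \ge\ W\ \ge\ \Lambda'/b.$$
So the run does not stall. It makes finitely many contractions and, by Lemma 5, finitely many purchases. It therefore reaches a final state. □

The sample depends on $R$, but it is used only in the analysis. Algorithm 1 tries every sequence of links within its budget.

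### 3.5 Proof of Theorem 3

Start the guided run from the initial state. If it stalls, apply Lemma 7 and continue. By Lemmas 5–7, a final state is reached with
$$b\ln\frac2\epsilon+O\Big(1+\frac{\log n}{\epsilon b}\cdot\min\Big\{n,\ k+\frac{2km}b\Big\}\Big)\tag{7}$$
interventions. If there is no stall, only the first term is needed.

We first prove the bound in terms of $\Delta$. Take $b=2k\max\{\Delta,k\}$. As long as no link has been made, all groups are connected, so their adjacency graph is a minor of $G$.

Suppose the run stalls with $s$ groups. By Lemma 6, all but $k-2$ of them have more than $2\max\{\Delta,k\}$ neighbors. At least one group has this many neighbors, so $s>2k$. Hence more than half of the groups have degree above $2\Delta$, which contradicts the bound on the average degree. The run therefore never stalls, and $D=O(\Delta\log(2/\epsilon))$ suffices.

For the bound in terms of $B$, there are three cases.

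- If $B=\sqrt m$, use $\Delta=\sqrt{2m}$. This is valid because a simple graph with $s$ nodes and at most $m$ edges has average degree at most $\min\{s,2m/s\}$.
- If $B=\sqrt{n/\epsilon}$, take $b=B$. Then $n/(\epsilon b)=B$, so (7) is $O(B\log(n/\epsilon))$.
- If $B=(m/\epsilon)^{1/3}$, again take $b=B$. Since $b\le\sqrt m\le m$, the minimum in (7) is at most $3km/b$. Also $m/(\epsilon b^2)=B$, so (7) is $O(B\log(n/\epsilon))$.

With the corresponding budget, Algorithm 1 visits a final state and returns a partition of cost at most $(1+\epsilon)\lambda$. □

### 3.6 Worst case versus special graphs

The bound in terms of minors matches Theorem 2 on individual graphs.

**Corollary 1.**

1. *On every proper minor-closed class of graphs, cooperative $k$-cut with fixed $k$ has a deterministic $(1+\epsilon)$-approximation in time $n^{O(\log(2/\epsilon))}$, for $0<\epsilon\le1$.*
2. *Let $G$ be a connected graph with given Hadwiger number $\eta$. For polynomially bounded integer costs, CoopCut on $G$ can be solved exactly in time $\exp(O(\eta\sqrt{\log\eta}\,\log^2n))$. For large $\eta$, every exact algorithm with success probability $2/3$ needs $2^{\Omega(\eta)}$ queries on $G$, already for integer costs of size $O(n^3)$.*

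*Proof.* By (F4), Theorem 3 applies with $\Delta=O(\eta\sqrt{\log\eta})$. A proper minor-closed class has bounded $\eta$, which gives Part 1. For integer costs, the choice $\epsilon=1/(f(E)+1)$ yields an exact solution. This gives the upper bound in Part 2.

For the lower bound, use the cost (5) with $d=\eta-1$, $w=1/d$ and $\rho=1/16$. After multiplication by $8d$, its values are integers of size $O(n^3)$. Equation (3) gives $M\ge d/2$, and (4) applies to any exact algorithm. □

For matroid rank costs, Theorem 3 also gives an exact algorithm in time $\exp(O(\sqrt m\log^2m))$. By Theorem 1, under ETH only the logarithmic factors in this exponent can be improved, even when the matroid is given by a matrix.

## 4 Conclusion and open problems

For monotone costs on undirected graphs, removing the terminals lowers the complexity of every fixed approximation factor in $(1,2)$ from $2^{\Theta(m)}$ to $2^{\tilde\Theta(m^{1/3})}$. As the required accuracy increases, the worst-case exponent grows like $(m/\epsilon)^{1/3}$ until it reaches $\sqrt m$. That is the exponent for exact minimization of polynomially bounded integer costs. One contraction algorithm attains all of these bounds.

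Our results do not answer the following questions.

- What is the best factor attainable in polynomial time? Theorem 2 excludes every constant below 2, but says nothing about factors of 2 or more.
- Can the polylogarithmic gaps between the exponents be closed?
- Does the lower bound for fixed $\epsilon$ have a counterpart for explicitly represented matroids? Theorem 1 covers only exact minimization.
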